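# Two Hourglasses Define Every Analytical Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clocks of an hourglass automaton are bounded, can be flipped and stopped, and can be compared only with their bounds. Osada, French, Reynolds and Smallbone decided emptiness for two such clocks with a finite region graph, and argued that a refined graph handles stopping. We construct a single two-clock automaton, using both flips and stops, in which the sets of values of one clock that CTL can define are exactly the analytical subsets of its range. Its CTL theory is many-one equivalent to true second-order arithmetic, already with until operators nested two deep, and it has no finite bisimulation. The same construction shows that turn-based reachability games on two such clocks are undecidable. We also show that the EF fragment of CTL, which includes emptiness, remains decidable for two clocks.

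## 1 Introduction

The verification of timed automata rests on the finite region graph of Alur and Dill [2]. Regions form a bisimulation, so the graph decides branching-time properties as well as emptiness [1]. Allowing clocks to stop destroys this in general [6, 9], and Henzinger [8] showed that two-dimensional hybrid automata can lack a finite bisimulation. Some extensions survive with few clocks. Bérard and Dufourd [3] decided emptiness for two clocks whose sum may be tested, and Krishna, Latha and Reji [11] recently showed that three such clocks give undecidability.

Osada et al. [14] introduced hourglass automata. An hourglass runs at rate $1$ or $-1$ until it reaches a bound, and it can be stopped by laying it on its side. It cannot be reset or compared with another hourglass. They built a finite region graph for two hourglasses that never stop, and in their Section 5 they proposed a refinement for stopping. If that refinement worked, it would also decide CTL and reachability games.

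The closest lower bounds that we know use rates of several magnitudes. Krishna, Mathur and Trivedi [12, Theorem 2] proved CTL undecidable for singular hybrid automata with two variables, a model with arbitrary rational rates, polyhedral guards and resets. Bouyer et al. [5] proved undecidability for games with one clock and one energy variable confined to an interval. In both, one variable is an ordinary clock and the other stores two counters through the number $2^{-m}3^{-n}$. Hourglasses have only one speed, so those reductions do not apply to them.

We show that two hourglasses are nevertheless as hard for CTL as any linear hybrid automaton can be. One fixed automaton has a CTL theory equivalent to true second-order arithmetic, and we determine exactly which sets of values of a clock its formulas define (Theorem 13). We are not aware of an earlier result of this strength even for the more general class of [12]. Reachability games are undecidable too (Theorem 9). Both constructions flip and stop both clocks. It follows that the region argument for stopping in [14] cannot be repaired. Its conclusion about emptiness is still true, and we prove it for all of EF by another method (Theorem 16).

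Consider two equal hourglasses holding amounts $a<b$. Let the first fill and the second drain, and at some moment lay both down. To learn whether they now hold the same amount, we must drain both and see whether one empties first, which loses the amount. A branching-time formula can ask about this experiment and then continue without performing it. It can therefore select the moment at which both hold $(a+b)/2$. Everything below grows out of this operation.

Two of our ingredients are borrowed. Changing a digit by adding an arbitrary member of a set, and filtering the result through a regular language, is the technique of Jeż and Okhotin [10] for equations over sets of numbers. Packing several reals into one by interleaving digits is classical, and Platzer [15] uses it for hybrid programs. The difficulty here is that there is no third variable to work in, and an arbitrary real has no unused digits. Lemmas 10 and 11 overcome this.

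## 2 Applications

Osada et al. propose hourglasses as models of silos that fill, drain or stand idle. A typical requirement on such a plant is that some schedule completes a delivery while a safe shutdown stays possible at every decision point. This is an until formula with a second until formula inside it. If the environment can interfere, finding a schedule becomes a reachability game.

Our results exclude exact algorithms for CTL at this nesting depth, and for such games, even with two silos, one flow rate, and sensors that report only "empty" and "full". Properties built from plain reachability can still be checked. The lower bounds use exact real values and say nothing about sampled or approximate models.

## 3 Hourglass Automata

### 3.1 Preliminaries

A number is *dyadic* if it has the form $k/2^n$ with $k\in\mathbb Z$ and $n\in\mathbb N$. We write r.e. for recursively enumerable. A set of reals is *effectively open* if it is the union of an r.e. family of rational open intervals. A class of subsets of $\mathbb N$ is effectively open if it is the union of an r.e. family of *cylinders* $\{Z: Z\cap[0,m)=F\}$. We fix the standard enumeration $\mathcal O_0,\mathcal O_1,\dots$ of these classes.

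A class of subsets of $\mathbb N$ is *analytical* if a formula of second-order arithmetic without parameters defines it in the standard model [17]. The term carries over to sets of reals through binary expansions. *True second-order arithmetic* is the set of sentences true in that model.

We use one classical fact about machines [13, Chapter 1]. From an index of an r.e. language $L\subseteq\{0,1\}^*$ one can compute a finite-state machine with one queue, over a finite alphabet $\Gamma\supseteq\{0,1,\#\}$, that accepts from queue content $w\#$ exactly when $w\in L$.

### 3.2 Syntax

We recall the model of [14] for two clocks.

**Definition 1.** A *two-clock hourglass automaton* has finitely many locations and transitions, and clocks $x,y$ with positive integer capacities $c_x\ge c_y$. A *valuation* is a point of $B=[0,c_x]\times[0,c_y]$. A *guard* is a conjunction of strict or non-strict comparisons of a clock with $0$ or with its capacity. Each location has a guard as its invariant. Each transition has a guard, a set of clocks to flip and a set of clocks to toggle.

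A state consists of a location, a valuation and a *mode*. The mode records each clock's direction and whether it is stopped, and so gives a rate vector $r\in\{-1,0,1\}^2$. A flip reverses a direction and a toggle stops or restarts a clock. Neither changes the valuation.

A *timed move* is a delay $t\ge0$ followed by an enabled transition, with invariants respected throughout. The delay replaces $v$ by $v+tr$, with each coordinate clipped to its range. Initially $v=(0,0)$ and $r=(1,1)$.

The automata that we construct have trivial invariants and one mode per location. We therefore specify only a rate vector for each location, let transitions perform the necessary flips and toggles, and write states as $(s,v)$. A location with rate $(0,0)$ is *frozen*. Transitions are unguarded unless we say otherwise.

### 3.3 Branching Time and Games

**Definition 2.** *CTL formulas* are built from location names by Boolean connectives and the operators $\mathsf{EX}\,\phi$, $\mathsf E[\phi\,\mathsf U\,\psi]$ and $\mathsf{EG}\,\phi$. They are interpreted on the graph of timed moves. The *until depth* is the nesting depth of the last two operators. An *EF formula* uses only $\mathsf{EX}$ and $\mathsf{EF}\,\phi=\mathsf E[\mathrm{true}\,\mathsf U\,\phi]$ as temporal operators.

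In a *reachability game*, each location belongs to Player 1 or Player 2, and its owner chooses the next timed move. Player 1 wins if a final location is reached, and Player 2 wins otherwise.

A *bisimulation* is an equivalence on states that preserves locations and matches timed moves, possibly by moves of different durations. Bisimilar states satisfy the same CTL formulas.

## 4 Second-Order Arithmetic with Two Hourglasses

Fix arbitrary capacities $c_x\ge c_y$, and put $c=c_y$.

### 4.1 Expressions

We describe sets of valuations in the notation of dynamic logic [7].

**Definition 3.** *Expressions* $P$ denote subsets of $B$, and *programs* $\pi$ denote relations on $B$:
$$P::=g\mid\neg P\mid P\cap P\mid P\cup P\mid\langle\pi\rangle P,\qquad \pi::=\mathsf{run}_r\mid P?\mid\pi;\pi\mid\pi\cup\pi\mid\pi^*.$$
Here $g$ is one of the finitely many inequivalent guards, and $\mathsf{run}_r$ is an arbitrary delay at rate $r$. The test $P?$ is the identity restricted to $P$. The operations on programs are composition, union and reflexive transitive closure. The set $\langle\pi\rangle P$ is the preimage of $P$ under $\pi$.

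A *loop* is an expression $\langle\pi\rangle P$ in which $\pi$ has a star outside its tests. The *depth* of an expression is the nesting depth of its loops. An expression is *positive* if $\neg$ is applied only to expressions of depth $0$. It is *star-free over* a family $\mathcal F$ if it is built from guards and members of $\mathcal F$ without further stars.

**Lemma 4.** For every finite family $\mathcal F$ of expressions there is an automaton $H_{\mathcal F}$ with a frozen location $h$ and the following property. From any $P$ that is star-free over $\mathcal F$ one can compute a CTL formula $\phi_P$ such that $(h,v)\models\phi_P$ if and only if $v\in P$. The until depth of $\phi_P$ is at most the depth of $P$.

*Proof.* We first define the *gadget* of an expression $\langle\pi\rangle P$. Read $\pi;P?$ as a regular expression whose letters are runs and tests, and take a finite automaton for it without empty transitions. Make its states frozen locations. Replace each edge $q\to q'$ by transitions $q\to e\to q'$ through a new location $e$. If the edge is labelled $\mathsf{run}_r$, give $e$ rate $r$. If it is labelled $T_e?$, make $e$ frozen and call it a *test location*. Then $v\in\langle\pi\rangle P$ exactly when some run from the initial state $q_0$ with valuation $v$ reaches an accepting state and visits each test location $e$ only with valuations in $T_e$.

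Besides $h$, the automaton $H_{\mathcal F}$ has:

- an initial location of rate $(1,1)$ with a transition to $h$;
- for each guard $g$, a frozen location $\ell_g$ and a transition $h\to\ell_g$ guarded by $g$;
- for each $r$, a location $m_r$ of rate $r$ and transitions $h\to m_r\to h$;
- for each loop occurring in a member of $\mathcal F$, its gadget, with a transition $h\to q_0$ and a transition $e\to h$ from each test location.

Define $\phi_P$ by induction, treating Boolean operations in the obvious way. Put
$$\phi_g=\mathsf{EX}\,\ell_g,\qquad \phi_{\langle\mathsf{run}_r\rangle P}=\mathsf{EX}\big(m_r\wedge\mathsf{EX}(h\wedge\phi_P)\big).$$
Any other $\langle\pi\rangle P$ that is not a loop is decomposed by the identities
$$\langle T?\rangle P=T\cap P,\qquad\langle\pi;\pi'\rangle P=\langle\pi\rangle\langle\pi'\rangle P,\qquad\langle\pi\cup\pi'\rangle P=\langle\pi\rangle P\cup\langle\pi'\rangle P.$$
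For a loop, let $\mathit{acc}$ be the disjunction of the accepting states of its gadget, and take
$$\mathsf{EX}\big(q_0\wedge\mathsf E[\psi\,\mathsf U\,\mathit{acc}]\big),\qquad\text{where }\ \psi=\neg h\wedge\bigwedge_{e}\big(e\to\mathsf{EX}(h\wedge\phi_{T_e})\big)$$
and $e$ ranges over the test locations of the gadget. The conjunct $\neg h$ keeps the run inside the gadget. Test locations are frozen, so the other conjuncts check each test at the current valuation. ∎

We may add a self-loop at every frozen location without affecting this proof. Every finite run then extends to a time-divergent one, so conventions about deadlocks and Zeno runs play no role.

**Lemma 5.** From a positive expression $P$ one can compute a game with a frozen location $s$ such that Player 1 wins from $(s,v)$ if $v\in P$, and Player 2 wins otherwise.

*Proof.* We use induction, with sink locations marked *win* (final) or *lose*. For a guard $g$, Player 1 has a transition guarded by $g$ to *win* and an unguarded one to *lose*. For a union Player 1 chooses a subgame at a frozen location, and for an intersection Player 2 does.

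For $\langle\pi\rangle P$ we use its gadget. A test location $e$ belongs to Player 2, who may continue or enter the game for $T_e$. All other locations belong to Player 1 and have a transition to *lose*. Accepting states also have a transition to *win*. If $v\in\langle\pi\rangle P$, Player 1 follows a witnessing run and wins any challenge. Otherwise every run to an accepting state passes a false test, and Player 2 challenges the first one.

At depth $0$ all gadgets can be chosen acyclic, so every play ends in a sink. Negation is then obtained by exchanging the owners and exchanging *win* with *lose*. ∎

### 4.2 A Real-Valued Register

Although no guard compares two clocks, we have
$$\begin{aligned}\{x<y\}&=\langle\mathsf{run}_{(-1,-1)}\rangle(x=0\wedge y>0),&\{x>y\}&=\langle\mathsf{run}_{(-1,-1)}\rangle(x>0\wedge y=0),\\ \{x+y<c\}&=\langle\mathsf{run}_{(-1,1)}\rangle(x=0\wedge y<c),&\{x+y>c\}&=\langle\mathsf{run}_{(-1,1)}\rangle(x>0\wedge y=c).\end{aligned}$$
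Also $\{x<c\}=\langle\mathsf{run}_{(0,1)}\rangle\{x<y\}$. So the open square $Q=(0,c)^2$ and its two diagonals have expressions of depth $0$.

We now work inside $Q$, in the coordinates $X=2x/c-1$ and $Y=2y/c-1$. Thus $Q=J^2$ with $J=(-1,1)$, and the diagonals are $X=Y$ and $X=-Y$.

A delay that ends in $Q$ involves no clipping. Hence the program $Q?;(\mathsf{run}_r\cup\mathsf{run}_{-r});Q?$ moves to an arbitrary point of $Q$ on the line of direction $r$ through the current point. We call it $\mathsf{hor}$, $\mathsf{ver}$ and $\mathsf{anti}$ for $r=(1,0)$, $(0,1)$ and $(1,-1)$ respectively.

The axis $Y=0$ is $\langle\mathsf{hor}\rangle(\{X=Y\}\cap\{X=-Y\})$. We identify $u\in J$ with the point $(u,0)$ and think of $u$ as the content of a register. Preimages under programs that act on the register are tacitly intersected with $J$. For $A\subseteq J$,
$$\begin{aligned}\{X\in A\}&=\langle\mathsf{ver}\rangle A,\\ \{Y\in A\}&=\langle\mathsf{hor};\{X=Y\}?;\mathsf{ver}\rangle A,\\ \{(X+Y)/2\in A\}&=\langle\mathsf{anti};\{X=Y\}?;\mathsf{ver}\rangle A.\end{aligned}\tag{1}$$

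**Lemma 6.** Without stars one can write programs $\mathsf{dbl}$ and $\mathsf{neg}$ that take $u$ to $2u$ and to $-u$. Given an expression for $A\subseteq J$, one can write, without further stars, a program $\mathsf{add}(A)$ that takes $u$ to any $u+a$ with $a\in A$. In each case the results are restricted to $J$. Moreover $(0,1)$ and every dyadic singleton in $J$ have expressions of depth $0$, computable from the number.

*Proof.* Take
$$\begin{aligned}\mathsf{dbl}&=\mathsf{ver};\{X=Y\}?;\mathsf{anti};J?,\\ \mathsf{neg}&=\mathsf{ver};\{X=Y\}?;\mathsf{hor};\{X=-Y\}?;\mathsf{ver};J?,\\ \mathsf{add}(A)&=\mathsf{ver};\{Y\in A\}?;\mathsf{anti};J?.\end{aligned}$$
The set $A^{\uparrow}$ of numbers strictly above some member of $A$ is $\langle\mathsf{ver}\rangle(\{X>Y\}\cap\{Y\in A\})$. Then
$$(0,1)=\{0\}^\uparrow,\qquad [\tfrac12,1)=(0,1)\setminus\langle\mathsf{dbl}\rangle J,\qquad\{\tfrac12\}=[\tfrac12,1)\setminus[\tfrac12,1)^\uparrow.$$
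The other singletons follow from $\{q/2\}=\langle\mathsf{dbl}\rangle\{q\}$, $\{-q\}=\langle\mathsf{neg}\rangle\{q\}$ and $\{q+q'\}\cap J=\langle\mathsf{add}(\{-q'\})\rangle\{q\}$. ∎

For $w\in\{0,1\}^*$ let $[w]$ be the number with binary expansion $0.w1$. This is a bijection between words and the dyadic numbers in $(0,1)$. Write $[L]=\{[w]:w\in L\}$.

**Lemma 7.** For regular $L$, the set $[L]$ has a positive expression of depth at most $1$. For each bit $b$ there are programs $\mathsf{pop}_b$ and $\mathsf{push}_b$, with no stars outside tests and with positive tests of depth at most $1$, such that:

1. $\mathsf{pop}_b$ takes $[bw]$ exactly to $[w]$, and has no result on codes of words not starting with $b$;
2. $\mathsf{push}_b$ takes $[w]$ exactly to $[wb]$.

*Proof.* Let $\mathsf{pop}_b=\mathsf{add}(\{-b/2\});\mathsf{dbl};(0,1)?$. It computes $2u-b$ if this lies in $(0,1)$. Since $[bw]=(b+[w])/2$ and $[\varepsilon]=\frac12$, statement 1 follows. Also, popping the letters of $w$ in order takes a real $u$ to $\frac12$ exactly when $u=[w]$. So $[L]=\langle\pi_L\rangle\{\frac12\}$, where $\pi_L$ is a regular expression for $L$ with each letter $b$ replaced by $\mathsf{pop}_b$.

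Let $L_i$ be the set of words of length congruent to $i$ modulo $2$. Put
$$\mathsf{push}_b=\bigcup_{i=0,1}\Big([L_i]?;\ \mathsf{add}\big(\pm[L_{1-i}\cap0^*]\big);\ \big[L_{1-i}\cap\{0,1\}^*b\big]?\Big),$$
with sign $+$ for $b=1$ and $-$ for $b=0$. Start from $[w]$ with $|w|=n$. The program adds or subtracts $[0^m]=2^{-m-1}$ for some $m\not\equiv n\pmod 2$.

If $m<n$, the result lies outside $(0,1)$ or codes a word of length $n$, so the last test fails. If $m>n$, then
$$[w]+2^{-m-1}=[w\,1\,0^{m-n-1}],\qquad [w]-2^{-m-1}=[w\,0\,1^{m-n-1}].$$
In either case the last test succeeds exactly when $m=n+1$, and the result is then $[wb]$. ∎

**Lemma 8.** Every r.e. set $A\subseteq J$ of dyadic numbers has a positive expression of depth at most $2$. If $A\subseteq(0,1)$, the expression can be computed from an index of $A$.

*Proof.* Using $\mathsf{neg}$ and $\{0\}$, it suffices to treat $A=[L]$ with $L$ r.e. Take a queue machine for $L$, and code its letters $\gamma$ by distinct words $\hat\gamma\in0^+1$. This is a prefix code. Let $M$ be the regular language $11(0^+1)^*$. Consider the following procedure on $[w]$, where $w=w_1\cdots w_n$.

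1. Push $11$.
2. While the current word is not in $M$, pop its first bit $b$ and push $\hat b$.
3. Pop $11$ and push $\hat\#$.
4. Simulate the queue machine on coded letters, and finish when it accepts.

After $i$ rounds of step 2 the word is $w_{i+1}\cdots w_n\,11\,\hat w_1\cdots\hat w_i$. For $i=n$ it lies in $M$. For $i<n$ it has a factor $11$ that does not start at the first position, and no word of $M$ has one. So step 4 starts from the code of $w\#$, and the procedure finishes exactly when $w\in L$.

The procedure is a finite graph labelled by pushes, pops and tests of regular languages, one of which is the complement of $M$. By Kleene's theorem and Lemma 7 it is equivalent to a program $\pi$ whose tests are positive and have depth at most $1$. Then $A=[\{0,1\}^*]\cap\langle\pi\rangle J$. ∎

**Theorem 9.** For any fixed capacities, it is undecidable whether Player 1 wins a reachability game on a two-clock hourglass automaton with flips and toggles. No invariants are needed.

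*Proof.* Given a Turing machine, let $A=\{\frac12\}$ if it halts and $A=\emptyset$ otherwise. An index of $A$ is computable. Apply Lemmas 8 and 5 to obtain a game for $\{X\in A\}$. Add an initial location of rate $(1,1)$, owned by Player 1, with a transition into this game. A delay of $3c/4$ gives $X=\frac12$, so Player 1 wins exactly when the machine halts. ∎

### 4.3 From Dyadic Numbers to Reals

Every change of the register uses both clocks, so we cannot run a machine while holding a second number. By (1), we can still test $X$, $Y$ and their mean separately. The next lemma shows that three such tests can tie $X$ to $Y$. For $R\subseteq\mathbb Q^2$ put
$$\begin{aligned}\mathrm{NW}(R)&=\{(X,Y)\in Q: X<a\text{ and }Y>b\text{ for some }(a,b)\in R\},\\ \mathrm{SE}(R)&=\{(X,Y)\in Q: X>a\text{ and }Y<b\text{ for some }(a,b)\in R\}.\end{aligned}$$

**Lemma 10.** If $R$ is r.e., then $\mathrm{NW}(R)$ and $\mathrm{SE}(R)$ have expressions of depth at most $2$. So does every effectively open subset of $J$.

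*Proof.* We may assume $\mathrm{NW}(R)\neq\emptyset$. Enumerate effectively, as $I_0,I_1,\dots$, all nonempty open rational rectangles in $Q$ that lie within a single quadrant $\{X<a,\,Y>b\}$ with $(a,b)\in R$. We choose dyadic points $(p_n,q_n)\in I_n$ in turn so that
$$p_i+q_j\neq p_l+q_l\qquad\text{for all }i,j,l\text{ with }i\ne j.\tag{2}$$
At stage $n$ we must satisfy the finitely many instances with $\max(i,j,l)=n$.

- If $i=n$, then $j<n$. The instance excludes one value of $p_n$ when $l<n$, and one value of $q_n$ when $l=n$.
- The case $j=n$ is symmetric.
- If $i,j<n=l$, the instance excludes one value of $p_n+q_n$.

Only finitely many lines are excluded, so a search through the dyadic points of $I_n$ succeeds.

The sets $A_1=\{p_n:n\in\mathbb N\}$, $A_2=\{q_n:n\in\mathbb N\}$ and $A_3=\{(p_n+q_n)/2:n\in\mathbb N\}$ are r.e. sets of dyadic numbers in $J$. By Lemma 8 and (1), the set
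$$D=\{X\in A_1\}\cap\{Y\in A_2\}\cap\{(X+Y)/2\in A_3\}$$
has an expression of depth at most $2$. By (2), $D=\{(p_n,q_n):n\in\mathbb N\}$. We claim that
$$\mathrm{NW}(R)=Q\cap\langle\mathsf{run}_{(1,0)};\mathsf{run}_{(0,-1)}\rangle D.$$
The right side consists of the points of $Q$ with $X\le p_n$ and $Y\ge q_n$ for some $n$. These lie in any quadrant that contains $I_n$. Conversely, let $(X,Y)\in Q$ satisfy $X<a$ and $Y>b$ with $(a,b)\in R$. The nonempty open rectangle $(X,\min(a,1))\times(\max(b,-1),Y)$ contains some $I_n$, and then $X<p_n$ and $Y>q_n$.

The proof for $\mathrm{SE}(R)$ is the same with the directions reversed. Finally, $u\in J$ lies in an interval $(b,a)$ with $(a,b)\in R$ exactly when $(u,u)\in\mathrm{NW}(R)$. The set of such $u$ is $\langle\mathsf{ver};\{X=Y\}?\rangle\mathrm{NW}(R)$. ∎

We use this to move the digits of an arbitrary real apart. For $Z\subseteq\mathbb N$ let
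$$\beta(Z)=\sum_{n\in Z}2^{-n-1},\qquad\kappa(Z)=\sum_{n\in Z}4^{-n-1}.$$
The map $\kappa$ is injective, and we call its range $K\subseteq[0,\frac13]$. Considering the least element on which two sets differ shows that
$$\kappa(Z)\le\kappa(Z')\ \Longrightarrow\ \beta(Z)\le\beta(Z').\tag{3}$$

**Lemma 11.** The following sets have expressions of depth at most $2$: the set $K$, the set $\kappa(\mathcal O)$ for each effectively open class $\mathcal O$, and
$$G=\{(\beta(Z),\kappa(Z)):Z\subseteq\mathbb N,\ \beta(Z)<1\}.$$

*Proof.* The map $\kappa$ sends the cylinder given by $F\subseteq[0,m)$ into $[\kappa(F),\kappa(F)+4^{-m}/3]$. For fixed $m$, the left endpoints of these intervals are distinct multiples of $4^{-m}$. The set $K$ is the intersection over $m$ of their unions, so $J\setminus K$ is effectively open. The image of the cylinder is $K\cap(\kappa(F)-4^{-m}/2,\ \kappa(F)+4^{-m}/2)$. So $\kappa(\mathcal O)$ is the intersection of $K$ with an effectively open set. Lemma 10 gives the first two claims.

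Let $R=\{(\beta(F),\kappa(F)):F\text{ finite}\}$, and consider a point with $0\le X<1$ and $Y=\kappa(Z)$. If it lies in $\mathrm{NW}(R)$, then by (3) some $F$ has $X<\beta(F)\le\beta(Z)$. Conversely, if $X<\beta(Z)$, choose a finite $F$ with $X<\beta(F)<\beta(Z)$. Then $\kappa(F)<\kappa(Z)$ by (3), so the point lies in $\mathrm{NW}(R)$. In the same way, it lies in $\mathrm{SE}(R)$ exactly when $X>\beta(Z)$. Hence
$$G=\big(\{X\in[0,1)\}\cap\{Y\in K\}\big)\setminus\big(\mathrm{NW}(R)\cup\mathrm{SE}(R)\big).\qquad∎$$

### 4.4 Set Quantifiers

Write $2W=\{2n:n\in W\}$ and $2Z+1=\{2n+1:n\in Z\}$, and put $Z\oplus W=(2Z+1)\cup 2W$. Let
$$K_0=\{\kappa(2W):W\subseteq\mathbb N\},\qquad K_1=\{\kappa(2Z+1):Z\subseteq\mathbb N\},$$
$$\mathcal U=\{Z\oplus W: Z\in\mathcal O_e\text{ for some }e\in W\}.$$
The class $\mathcal U$ is effectively open. So are the class of sets with an odd element and the class of sets with an even element, whose images under $\kappa$ are $K\setminus K_0$ and $K\setminus K_1$. By Lemma 11 we can fix expressions of depth at most $2$ for the five sets in
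$$\mathcal F=\{K,\ K_0,\ K_1,\ G,\ \kappa(\mathcal U)\}.$$
No further stars will be needed.

**Lemma 12.** Every analytical set $A\subseteq J$ has an expression that is star-free over $\mathcal F$. It can be computed from a formula defining $A$.

*Proof.* The program
$$\mathsf{spread}=\mathsf{ver};G?;\mathsf{hor};\{X=Y\}?;\mathsf{ver};J?$$
takes $u\in J$ to exactly the numbers $\kappa(Z)$ with $\beta(Z)=u$. For $C\subseteq K_0$ put
$$\mathsf{join}(C)=\mathsf{spread};K_1?;\mathsf{add}(C).$$
Since $\beta(2Z+1)=\kappa(Z)$ and $\kappa$ is injective, the first two steps take $\kappa(Z)$ exactly to $\kappa(2Z+1)$. The addition involves no carries. So $\mathsf{join}(C)$ takes $\kappa(Z)$ to exactly the numbers $\kappa(Z\oplus W)$ with $\kappa(2W)\in C$.

Call a class $\mathcal C$ *available* if $\kappa(\mathcal C)$ has an expression that is star-free over $\mathcal F$. Available classes are closed under Boolean operations. They include all effectively open classes, because $\kappa(\{2e\})=4^{-2e-1}$ is dyadic and
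$$\kappa(\mathcal O_e)=K\cap\langle\mathsf{join}(\{4^{-2e-1}\})\rangle\,\kappa(\mathcal U).$$
They are closed under projection, because
$$\kappa\big(\{Z:\exists W\ \ Z\oplus W\in\mathcal C\}\big)=K\cap\langle\mathsf{join}(K_0)\rangle\,\kappa(\mathcal C).$$

Now take a formula of second-order arithmetic with one free set variable $Z_0$. Rewrite it so that its atoms are $a+b=d$, $a\cdot b=d$ and $a\in Z$, with variables as arguments. Replace number variables by set variables restricted to singletons. Being a singleton, and each of the atoms, can then be expressed by Boolean combinations of the conditions
$$Z\cap Z'\ne\emptyset,\qquad|Z|\ge2,\qquad\exists a\in Z\ \exists b\in Z'\ \ a+b\in Z'',\qquad\exists a\in Z\ \exists b\in Z'\ \ ab\in Z''.$$
Put the result in prenex form, with quantified variables $Z_1,\dots,Z_k$ from the outside in. Each condition above is an effectively open property of $(\cdots(Z_0\oplus Z_1)\oplus\cdots)\oplus Z_k$. So the matrix defines an available class. Projection and complement remove the quantifiers from the inside out. Thus every analytical class is available, and every step is effective.

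Finally, the classes $\mathcal C_\pm=\{Z:\pm\beta(Z)\in A\}$ are analytical, and
$$A=\langle\mathsf{spread}\rangle\kappa(\mathcal C_+)\ \cup\ \langle\mathsf{neg};\mathsf{spread}\rangle\kappa(\mathcal C_-).\qquad∎$$

**Theorem 13.** For all capacities $c_x\ge c_y$ there is a two-clock hourglass automaton $H$, with flips and toggles but no invariants, and a location $h$ of $H$, such that the following hold.

1. A set $A\subseteq[0,c_y]$ is analytical if and only if some CTL formula holds at $(h,v)$ exactly when $v(y)\in A$. Until depth $2$ suffices.
2. The set of CTL formulas true in the initial state of $H$ is many-one equivalent to true second-order arithmetic. So is its restriction to until depth at most $2$.
3. States at $h$ with different values of $y$ are not bisimilar. In particular, $H$ has no finite bisimulation.

*Proof.* Let $H=H_{\mathcal F}$ be given by Lemma 4.

(1) Let $A$ be analytical, and put $A'=\{2a/c-1:a\in A\cap(0,c)\}$. The set of valuations with $v(y)\in A$ is
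$$\langle\mathsf{run}_{(1,0)}\cup\mathsf{run}_{(-1,0)}\rangle\{Y\in A'\},$$
together with the guard $y=0$ if $0\in A$ and the guard $y=c$ if $c\in A$. By Lemma 12 this expression is star-free over $\mathcal F$, so its depth is at most $2$. Lemma 4 gives the formula.

Conversely, the timed-move relation is first-order definable in $(\mathbb R,+,<,1)$, and a finite or infinite sequence of states can be coded by one subset of $\mathbb N$. So the semantics of any CTL formula translates effectively into second-order arithmetic.

(2) This translation gives one reduction. For the other, given a sentence $\theta$, apply Lemma 12 to $A=\{u\in J:\theta\}$. This set is $J$ if $\theta$ is true and empty otherwise. From the initial state, a delay of $c/2$ leads to $h$ with $X=Y=0$. So $\mathsf{EX}(h\wedge\phi_A)$ holds initially exactly when $\theta$ is true.

(3) Two different values of $y$ are separated by an interval with rational endpoints, and by (1) some formula defines that interval. ∎

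The translation into second-order arithmetic works for every linear hybrid automaton with rational coefficients. More variables, other rates and polyhedral guards therefore cannot raise the degree of the problem.

## 5 Stopping Time and Regions

Both flips and toggles are necessary for these results. Without toggles, the lines $x,y,x\pm y\in\mathbb Z$ cut $B$ into the two-clock regions of [14]. Without flips, the lines $x,y,x-y\in\mathbb Z$ give the usual regions [2]. In each case, every vertex of the subdivision lies on one of its lines in every available direction of motion. The regions then form a finite bisimulation.

To combine the two operations, Osada et al. [14, Section 5] further split regions where a fractional part equals $\frac12$. They claim that equivalent valuations can then match each other's delays. Theorem 13 rules out every finite refinement, and the failure of this one can be seen directly.

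**Lemma 14.** The refined equivalence of [14, Section 5] does not match delays.

*Proof.* Let $c_x=c_y=1$, with both clocks running forwards. The valuations $(0.7,0.4)$ and $(0.9,0.2)$ both satisfy $0<y<\frac12<x<1$ and $x+y>1$, so they are equivalent. The first reaches $(0.9,0.6)$, where $x<1$ and $y>\frac12$. From the second, $x$ reaches $1$ before $y$ reaches $\frac12$. ∎

Emptiness does not need a bisimulation. It is enough to have a finite family of sets closed under unions and predecessors. For $N\ge1$, call the relative interior of the convex hull of some points of $B\cap\frac1N\mathbb Z^2$ an *$N$-piece*. An *$N$-set* is a union of $N$-pieces. There are finitely many $N$-sets for each $N$. A set of states is an $N$-set if its valuations form one for each location and mode.

**Lemma 15.** In any two-clock hourglass automaton, the states with a timed move into a given $N$-set form an $N$-set.

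*Proof.* Every piece lies within one of the nine relatively open faces of $B$, and every guard is a union of such faces. So $N$-sets are closed under intersection with guards. Transitions do not change valuations, so only delays remain to be treated.

For $r\in\{-1,0,1\}^2$ let $\mathrm{pre}_r(C)=\{v\in B: v+tr\in C\text{ for some }t\ge0\}$, with no clipping. We show that $\mathrm{pre}_r$ preserves $N$-sets. Let $C$ be an $N$-piece, let $r\ne0$, and let $\Pi=\overline C-\mathbb R_{\ge0}\,r$. The relative interior of $\Pi$ is $\operatorname{ri}\Pi=C-\mathbb R_{>0}\,r$ [16, Corollary 6.6.2]. Hence
$$\mathrm{pre}_r(C)=C\cup(B\cap\operatorname{ri}\Pi).$$

A vertex of the polygon $\Pi\cap B$ is a vertex of $\overline C$, a corner of $B$, or the point where a ray of direction $-r$ from a vertex of $\overline C$ leaves $B$. All these points lie in $\frac1N\mathbb Z^2$, because the nonzero entries of $r$ are $\pm1$. For an open face $\Phi$ of $B$, the set $\Phi\cap\operatorname{ri}\Pi$ is empty or is the relative interior of $\overline\Phi\cap\Pi$ [16, Theorem 6.5]. Since $\overline\Phi\cap\Pi$ is a face of $\Pi\cap B$, that relative interior is an $N$-piece. So $\mathrm{pre}_r(C)$ is an $N$-set.

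A clipped delay follows $r$, may then follow a side of $B$, and may then rest. Let $S$ range over the closed sides towards which a running clock moves, and let $r_S$ be $r$ with that clock's rate set to $0$. An invariant $I$ is convex, so the valuations that can delay into an $N$-set $C$ within $I$ form the set
$$I\cap\mathrm{pre}_r\Big(I\cap\Big(C\cup\bigcup_S\mathrm{pre}_{r_S}(I\cap S\cap C)\Big)\Big).$$
This is an $N$-set. ∎

**Theorem 16.** Model checking EF formulas is decidable for two-clock hourglass automata with flips, toggles and invariants. In particular, language emptiness is decidable.

*Proof.* By induction on the formula, we compute its set of valuations at each location and mode as a Boolean combination of rational linear inequalities. Boolean connectives are immediate, and $\mathsf{EX}$ is handled by quantifier elimination.

For $\mathsf{EF}\,\phi$, the set computed for $\phi$ is a union of cells of a finite arrangement of rational lines, so it is an $N$-set for some $N$. Repeatedly add its predecessors. By Lemma 15 this gives an increasing sequence of $N$-sets, which must stabilise. Stabilisation can be detected in linear real arithmetic, and the limit is the set defined by $\mathsf{EF}\,\phi$. ∎

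The argument fails for a general until because $N$-sets are not closed under intersection. The diagonals of the unit square have integer endpoints but meet at $(\frac12,\frac12)$, and an until formula can take such an intersection at every step.

## 6 Conclusion and Future Work

For two hourglasses that can be flipped and stopped, the decidability result of Osada et al. extends to arbitrary nestings of reachability and negation. It does not extend to games or to CTL. At until depth two, a single automaton already defines every analytical set of values of a clock, and so reaches the degree of CTL over all linear hybrid automata.

We have not settled until depth one. Our construction uses one level to recognise regular sets of digits and another to run the queue, and we do not know whether both are needed. The exact degree of the game problem is also open. Finally, our tests are made while both hourglasses lie on their sides, and it would be interesting to know what remains when only one of them can be stopped. The corresponding borders for priced timed automata with one clock, studied in [4], may be a useful guide.

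## References

[1] R. Alur, C. Courcoubetis and D. Dill. Model-checking in dense real-time. *Information and Computation* 104, 1993.

[2] R. Alur and D. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.

[3] B. Bérard and C. Dufourd. Timed automata and additive clock constraints. *Information Processing Letters* 75, 2000.

[4] P. Bouyer, K. G. Larsen and N. Markey. Model checking one-clock priced timed automata. arXiv:0805.1457, 2008.

[5] P. Bouyer, U. Fahrenberg, K. G. Larsen, N. Markey and J. Srba. Infinite runs in weighted timed automata with energy constraints. *FORMATS*, 2008.

[6] F. Cassez and K. G. Larsen. The impressive power of stopwatches. *CONCUR*, 2000.

[7] M. J. Fischer and R. E. Ladner. Propositional dynamic logic of regular programs. *Journal of Computer and System Sciences* 18, 1979.

[8] T. A. Henzinger. Hybrid automata with finite bisimulations. *ICALP*, 1995.

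[9] T. A. Henzinger, P. W. Kopke, A. Puri and P. Varaiya. What's decidable about hybrid automata? *Journal of Computer and System Sciences* 57, 1998.

[10] A. Jeż and A. Okhotin. On the computational completeness of equations over sets of natural numbers. *ICALP*, 2008.

[11] S. Krishna, D. Latha and D. Reji. Three clocks suffice for undecidability of timed automata with additive constraints. arXiv:2612.07953, 2026.

[12] S. N. Krishna, U. Mathur and A. Trivedi. Weak singular hybrid automata. arXiv:1311.3826, 2013.

[13] Z. Manna. *Mathematical Theory of Computation*. McGraw-Hill, 1974.

[14] Y. Osada, T. French, M. Reynolds and H. Smallbone. Hourglass automata. *GandALF*, 2014. arXiv:1408.5965.

[15] A. Platzer. Differential dynamic logic for hybrid systems. *Journal of Automated Reasoning* 41, 2008.

[16] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[17] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
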